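# Distribution free M-estimation in stages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Areces and Duchi characterize the convex losses that can be minimized, uniformly over all distributions, from a sample of fixed size. We ask what changes when the data may decide the sample size, and we characterize the problems that become solvable. For guarantees in probability, every problem in $\mathbb R^d$ that some stopping rule solves can be solved with $d+2$ batches of data, and this number is sharp for every $d$. Unconstrained logistic regression with bounded covariates requires exactly $d+1$ batches. For guarantees in expectation the dividing line is different, and even in one dimension a stopping rule may succeed where every bounded number of batches fails.

## 1 Introduction

Let $\Theta\subset\mathbb R^d$ be closed and convex with non-empty interior, and let $\ell_z(\theta)$ be a convex loss indexed by $z\in\mathcal Z$. From i.i.d. observations with unknown law $P$, we seek a parameter with small excess risk
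$$\mathcal E_P(\theta):=L_P(\theta)-L_P^\star,\qquad L_P(\theta):=\mathbb E_P[\ell_Z(\theta)],\qquad L_P^\star:=\inf_\Theta L_P .$$
Areces and Duchi [1] determine when one sample size works for every $P$. The median fails their test, and so does logistic regression over $\mathbb R^d$ with bounded covariates. In both problems the obstacle is an unknown scale, which a pilot sample might reveal. Which problems become solvable if the statistician may return for more data, and how many returns are needed?

We use the setting of [1], with $\mathcal Z$ standard Borel. Each $\ell_z:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is closed, convex, finite on $\operatorname{int}\Theta$, and Borel in $z$. The class $\mathcal P_\ell$ consists of the laws under which $\ell_Z(\theta)$ is integrable for all $\theta\in\operatorname{int}\Theta$. By convexity, the negative part of $\ell_Z(\theta)$ is then integrable throughout $\Theta$, and $L_P^\star=\inf_{\operatorname{int}\Theta}L_P$. If $L_P^\star=-\infty$, then $\mathcal E_P\equiv+\infty$.

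A *sequential procedure* consists of a stopping time $N\ge1$, almost surely finite under each $P\in\mathcal P_\ell$, and a Borel function $\hat\theta\in\Theta$ of $Z_1^N$. It has *$k$ stages* if $N=N_k$ for integers $1\le N_1\le\dots\le N_k$, where $N_1$ is constant and $N_{j+1}$ is a Borel function of $Z_1^{N_j}$. A class of procedures solves the problem *in probability*, respectively *in expectation*, if for all $\epsilon,\delta>0$ it has a member with
$$\sup_{P\in\mathcal P_\ell}\mathbb P_P\big(\mathcal E_P(\hat\theta)>\epsilon\big)\le\delta,\qquad\text{respectively}\qquad \sup_{P\in\mathcal P_\ell}\mathbb E_P\big[\mathcal E_P(\hat\theta)\big]\le\epsilon. \tag{1}$$
The *stage number* $\kappa\le\infty$ is the least $k$ for which $k$-stage procedures solve the problem in probability.

Let $\Theta_{\rm f}\supset\operatorname{int}\Theta$ be the convex set of points of $\Theta$ at which every loss is finite. Write $\ell_z^\star=\inf_\Theta\ell_z$ and $\bar\ell_z=\ell_z-\ell_z^\star$, and define
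$$\Delta(\theta,\theta'):=\sup_{z\in\mathcal Z}\,[\ell_z(\theta)-\ell_z(\theta')],\qquad\theta,\theta'\in\Theta_{\rm f}.$$
This function is convex in $\theta$ and satisfies the triangle inequality. Call $\theta\in\Theta_{\rm f}$ *safe* if, for each $z$, we have $\ell_z^\star>-\infty$ and there is $1\le a(z)<\infty$ such that
$$\Delta(\theta,\theta')\le a(z)\,\big(1+\bar\ell_z(\theta')\big)\quad\text{for all }\theta'\in\Theta_{\rm f}. \tag{2}$$
Thus any one observed loss controls what an unobserved loss could gain by a move away from $\theta$. The safe points form a convex set $D$, and the dividing line is the following.

> **Condition S.** For every finitely supported distribution $Q$, $\ \inf_{\theta\in D}L_Q(\theta)=L_Q^\star$.

We show that no stopping rule works if Condition S fails, and that $d+2$ stages work if it holds.

Pilot samples go back to Stein's two-stage procedure for a normal mean with unknown variance [18]. Bahadur and Savage [4] show that sequential sampling does not rescue nonparametric inference for a mean. Farrell [9] studies sequential intervals of bounded length for quantiles. Blum and Rosenblatt [5] study multistage estimation and exhibit problems that require purely sequential sampling. These works are the closest in spirit to ours. We know of no earlier result showing that the dimension alone bounds the number of stages for all convex problems, or determining that number for logistic regression.

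In optimization, Lawrence et al. [13] use part of the sample to choose a radius, with a guarantee that scales with the unknown distance to a minimizer. Aolaritei et al. [3] develop certified stopping rules for stochastic gradient methods. Areces, Duchi and Sommers [2] respond to the median example by replacing excess risk with stationarity. For least squares, one can also avoid the obstruction by using predictors outside the linear model [15]. We keep both the criterion and the parameter space, and change only the sampling.

Section 2 states the results, Section 3 proves them, and Section 4 discusses their limits.

**Notation.** We write $\mathbf 1_z$ for a point mass, $\mathbb B$ for the Euclidean unit ball, and $[t]_+=\max\{t,0\}$. The letter $Q$ always denotes a finitely supported distribution.

## 2 Solvability and the number of stages

### 2.1 Stopping rules

**Theorem 1.** *The following are equivalent:*

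*(a) sequential procedures solve the problem in probability;*

*(b) Condition S holds;*

*(c) $\kappa\le d+2$.*

*If they hold and, in addition,*
$$\sup_{z\in\mathcal Z}\bar\ell_z(\theta)<\infty\quad\text{for some }\theta\in\Theta, \tag{3}$$
*then $\kappa\le d+1$.*

The theorem does not need the standing achievability assumption of [1]. Under that assumption, Condition S says simply that every interior point is safe (Appendix A.3).

**Example 1.** For the quantile loss $\alpha[\theta-z]_++(1-\alpha)[z-\theta]_+$ on $\mathbb R$, with $0<\alpha<1$, we have $\Delta(\theta,\theta')\asymp|\theta-\theta'|$. Each loss grows linearly, so every point is safe.

In contrast, take $|y-\langle x,\theta\rangle|$ on $\mathbb R^d$ with $d\ge2$, $\|x\|=1$ and $y\in\mathbb R$. Here $\Delta(\theta,\theta')=\|\theta-\theta'\|$, while each loss is constant along a line. No point is safe, and no stopping rule works.

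### 2.2 The exact number of stages

Call a non-empty convex set $K\subset\Theta_{\rm f}$ *tame* if $\operatorname{osc}(K):=\sup_{\theta,\theta'\in K}\Delta(\theta,\theta')<\infty$.

Consider the following deterministic game with accuracy $\epsilon$. In round $j=1,\dots,k-1$, the statistician announces $\eta_j\in(0,1)$, and nature replies with a non-empty finite set $S_j\subset\mathcal Z$ containing $S_{j-1}$, where $S_0=\emptyset$. These moves define the convex class
$$\mathcal Q:=\{Q: Q(S_j^c)\le\eta_j\text{ for }1\le j<k\}.$$
The statistician then names a tame set $K$, and wins if $\inf_K\mathcal E_Q\le\epsilon$ for all $Q\in\mathcal Q$.

> **Condition $\mathrm G_k$.** For every $\epsilon>0$, the statistician has a winning strategy in the game with $k-1$ rounds.

**Theorem 2.** *For each $k\ge1$, we have $\kappa\le k$ if and only if Condition $\mathrm G_k$ holds.*

For $k=1$ there are no rounds, and $\mathrm G_1$ takes the place of Conditions C.1 and C.2 of [1]. For quantiles $\mathrm G_1$ fails, but the moves $\eta_1<\min\{\alpha,1-\alpha\}$ and $K=[\min S_1,\max S_1]$ win. Hence $\kappa=2$, as in Stein's problem. Regression needs more, and both bounds in Theorem 1 are attained.

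**Theorem 3.** *Let $\Theta=\mathbb R^d$, where $d\ge1$.*

*(i) Let $\phi:\mathbb R\to\mathbb R$ be convex, with $\inf\phi=0$ and $\phi(s)<\phi(0)$ for some $s>0$. The losses $\phi(y\langle x,\theta\rangle)$, for $(x,y)\in\mathbb B\times\{\pm1\}$, satisfy (3) and have $\kappa=d+1$.*

*(ii) The losses $w|\theta_1-y|+|\langle x,\theta\rangle|$, for $(w,y,x)\in(0,1]\times\mathbb R\times[-1,1]^d$, have $\kappa=d+2$.*

Part (i) covers the logistic, hinge, exponential and squared losses. When $d=1$, the proof of (ii) uses only $x=0$. The weighted median therefore needs exactly three stages.

### 2.3 Expected excess risk

For the criterion used in [1], the inequality (2) must hold with a power to spare.

**Theorem 4.** *Sequential procedures solve the problem in expectation if and only if Condition S holds and, for some (equivalently, every) safe $\theta$, each $z$ admits $p>1$ and $a<\infty$ such that*
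$$[\Delta(\theta,\theta')]_+^{\,p}\le a\,\big(1+\bar\ell_z(\theta')\big)\quad\text{for all }\theta'\in\Theta_{\rm f}. \tag{4}$$
*Under Condition S and (3), the least number of stages that solves the problem in expectation is $\kappa$.*

So logistic regression needs exactly $d+1$ stages under either criterion, whereas no stopping rule solves the quantile problem in expectation. Without (3), there is no general bound on the number of stages.

**Proposition 1.** *Let $\Theta=\mathbb R$, $\mathcal Z=\{1,2,\dots\}$ and $\ell_z(\theta)=|\theta|^{1+1/z}-4\theta$. Sequential procedures solve this problem in expectation. For every $k$, every $k$-stage procedure has $\sup_P\mathbb E_P[\mathcal E_P(\hat\theta)]=\infty$.*

### 2.4 Proof outlines

The lower bounds use small contaminations, as in [1, 4]. A procedure that usually stops by time $n$ cannot notice a change of mass much smaller than $1/n$. This forces the existence of parameters that are nearly optimal under all such changes.

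To turn a winning strategy into a procedure, we let the batches play nature's moves. If a convex set contains no good parameter for $P$, then $d+1$ moments of $P$ certify this. With high probability, some $Q\in\mathcal Q$ has exactly those moments.

To win the game, we choose for each $S_j$ a parameter that is good on $S_j$. We then take $\eta_{j+1}$ so small that this parameter is harmless outside $S_{j+1}$. It can therefore be bad only on $S_{j+1}\setminus S_j$. Radon's theorem combines $d+2$ such parameters into one that is good on every layer. Helly-type arguments play a related role in Clarkson's sampling algorithm for linear programs [6]. The successive scales in Theorem 3 resemble the directions at infinity of Dudík, Schapire and Telgarsky [8].

## 3 Proofs of the main results

### 3.1 Background

We use four standard facts.

* **Radon's theorem** [14]. Given $d+2$ points of $\mathbb R^d$, some point lies in the convex hull of every $d+1$ of them. We call it a Radon point.
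* **The centerpoint theorem** [16]. For each Borel probability measure on $\mathbb R^d$, some point lies in every closed convex set of mass greater than $d/(d+1)$.
* **The net theorem** [10]. Given measurable $V:\mathcal Z\to\mathbb R^{d+1}$, call $S$ an *$\eta$-net* if it meets every set $\{z:\langle v,V(z)\rangle>t\}$ of $P$-probability greater than $\eta$. There is an integer $n_d(\eta,\delta)$, independent of $P$ and $V$, such that a sample of that size is an $\eta$-net with probability at least $1-\delta$.
* **Dickson's lemma** [7]. A subset of $\mathbb Z_{\ge0}^n$ has finitely many minimal elements in the coordinatewise order, and each of its elements dominates one of them.

**Lemma 1.** *Let $\emptyset\ne C\subset D$, let $S\subset\mathcal Z$ be finite, and let $\epsilon>0$. There is a finite $C'\subset C$ such that each $\theta\in C$ admits $\theta'\in C'$ with $\ell_z(\theta')\le\ell_z(\theta)+\epsilon$ for all $z\in S$.*

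*Proof.* Apply Dickson's lemma to the vectors $(\lfloor\bar\ell_z(\theta)/\epsilon\rfloor)_{z\in S}$, $\theta\in C$. Keep one $\theta$ for each minimal vector. ∎

### 3.2 Necessity in Theorems 1 and 2

Call $\theta\in\Theta$ *stable for $Q$* if $L_Q^\star>-\infty$ and there are $\gamma\in(0,1)$ and $c<\infty$ such that $\mathcal E_{(1-\gamma)Q+\gamma\mathbf 1_z}(\theta)\le c$ for all $z$. Such a point lies in $\Theta_{\rm f}$. Comparing it with $\theta'\in\Theta_{\rm f}$ under each mixture gives
$$\gamma\,\Delta(\theta,\theta')\le c+(1-\gamma)\big(L_Q(\theta')-L_Q(\theta)\big)\le c+\mathcal E_Q(\theta'). \tag{5}$$

**Lemma 2.** *Suppose that for every $Q$ and $\epsilon>0$ there is a point $\theta$, stable for $Q$, with $\mathcal E_Q(\theta)\le\epsilon$. Then every stable point is safe, and Condition S holds.*

*Proof.* Let $\theta$ be stable for some $Q$, fix $z$, and let $\theta_z$ be stable for $\mathbf 1_z$. We have $\Delta(\theta,\theta')\le\Delta(\theta,\theta_z)+\Delta(\theta_z,\theta')$. By (5), the first term is finite and the second is at most a constant multiple of $1+\bar\ell_z(\theta')$. This proves (2), and Condition S follows. ∎

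Set $\delta_0=1/(4(d+1))$.

**Lemma 3.** *Suppose a procedure satisfies the first bound in (1) with $(\epsilon,\delta_0)$, and $\mathbb P_Q(N>n)\le\delta_0$. Then there is $\theta_Q\in\Theta$ such that $\mathcal E_{Q'}(\theta_Q)\le\epsilon$ whenever $\|Q'-Q\|_{\rm TV}\le\delta_0/n$.*

*Proof.* The event $\{N\le n,\ \mathcal E_{Q'}(\hat\theta)>\epsilon\}$ depends only on $Z_1^n$. Hence
$$\mathbb P_Q\big(\mathcal E_{Q'}(\hat\theta)>\epsilon\big)\le\mathbb P_Q(N>n)+\delta_0+n\|Q'-Q\|_{\rm TV}<\frac1{d+1}.$$
The sets $\{\theta\in\Theta:\mathcal E_{Q'}(\theta)\le\epsilon\}$ are closed and convex. A centerpoint of the law of $\hat\theta$ under $Q$ lies in all of them. ∎

For any sequential procedure, each $Q$ admits such an $n$. Lemmas 2 and 3 thus prove (a)⇒(b) in Theorem 1.

Now suppose $\kappa\le k$, and take a $k$-stage procedure for $(\epsilon,\delta_0)$. We construct a winning strategy. Set $n_1=N_1$, and in round $j$ announce $\eta_j=\delta_0/(kn_j)$. After nature's reply, let $n_{j+1}$ be the largest value of $N_{j+1}$ over data sequences with $Z_1,\dots,Z_{n_i}\in S_i$ for all $i\le j$. By induction $N_j\le n_j$ on these sequences, so this is a maximum of finitely many integers.

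Every $Q\in\mathcal Q$ satisfies $\mathbb P_Q(N>n_k)\le\sum_{j<k}n_j\eta_j\le\delta_0$. Lemma 3 therefore supplies points $\theta_Q$ that satisfy (5) with the common constants $c=\epsilon$ and $\gamma=\delta_0/n_k$.

If $Q,Q'\in\mathcal Q$ are within $\gamma$ in total variation, then $\mathcal E_Q(\theta_{Q'})\le\epsilon$, so $\Delta(\theta_Q,\theta_{Q'})\le2\epsilon/\gamma$. Subdividing a segment in $\mathcal Q$ gives
$$\Delta(\theta_Q,\theta_{Q'})\le b:=\lceil1/\gamma\rceil\,2\epsilon/\gamma\quad\text{for all }Q,Q'\in\mathcal Q.$$
Let $K=\operatorname{conv}\{\theta_Q:Q\in\mathcal Q\}$ and fix $Q\in\mathcal Q$. For $\theta\in K$, convexity gives $\Delta(\theta,\theta_Q)\le b$. Thus $\mathcal E_Q(\theta)\le b+\epsilon$, and (5) gives $\Delta(\theta_Q,\theta)\le(b+2\epsilon)/\gamma$. By the triangle inequality $K$ is tame, and naming it wins. This proves necessity in Theorem 2.

We record one more consequence of Lemma 2.

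**Lemma 4.** *Condition $\mathrm G_k$ implies Condition S, and under it every winning final move $K$ lies in $D$.*

*Proof.* Let $Q$ be supported on $S_1$, or arbitrary if $k=1$. For some $\gamma>0$, the class $\mathcal Q$ contains $Q$ and all mixtures $(1-\gamma)Q+\gamma\mathbf 1_z$. Under these laws, every point of $K$ has excess risk at most $\epsilon+\operatorname{osc}(K)$, so it is stable for $Q$. Nature may play the support of any $Q$, and $\epsilon$ is arbitrary. Hence Lemma 2 applies. ∎

### 3.3 A normalization

Assume Condition S, and translate so that $0\in\operatorname{relint}D$. For interior $\theta$ we have $\ell_z(0)\le\ell_z(\theta)+\Delta(0,\theta)$, so $\ell_Z(0)$ is integrable under each $P\in\mathcal P_\ell$. We may therefore subtract it and assume $\ell_z(0)=0$. This changes none of $\mathcal E_P$, $\Delta$ and $\bar\ell_z$.

Let $F=\sup_z\ell_z$, a closed convex function on $\Theta$. By (2) and the triangle inequality, $D=\{F<\infty\}$. For each $c\ge1$ there is $1\le B_c<\infty$ such that
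$$|\ell_z(\theta)|\le B_c\quad\text{for all }z,\text{ whenever }F(\theta)\le c. \tag{6}$$
Indeed, for any fixed $z_0$, safety of $0$ gives $-\ell_z(\theta)\le a(z_0)(1+c-\ell_{z_0}^\star)$. In particular, $\{F\le c\}$ is tame.

### 3.4 Winning the game

**Proposition 2.** *Condition S implies $\mathrm G_{d+2}$. Together with (3), it implies $\mathrm G_{d+1}$.*

*Proof.* Let $k$ be $d+2$ or $d+1$, respectively, and fix $0<\epsilon<1/d$. Set $c_0=1$. Once $S_j$ is known, apply Lemma 1 to $D$ and $S_j$, and let $c_j\ge c_{j-1}$ bound $F$ on the resulting finite set. The final move will be $K=\{F\le c_{k-1}\}$. We specify the $\eta_j$ below.

Fix $Q\in\mathcal Q$ and a comparator $u_k\in D$, and set $g=[\Delta(0,u_k)]_+$. For $1\le j<k$, choose $u_j\in D$ with
$$F(u_j)\le c_j,\qquad \ell_z(u_j)\le\ell_z(u_k)+\epsilon\quad\text{for }z\in S_j .$$
Put $u_0=0$ and $S_k=\mathcal Z$. Define convex functions on $D$ by
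$$h_i(\theta)=\int_{S_i\setminus S_{i-1}}[\ell_z(\theta)-\ell_z(u_k)]\,dQ(z),\qquad1\le i\le k .$$
They sum to $L_Q-L_Q(u_k)$. The choice of the $u_j$, together with $Q(S_{i-1}^c)\le\eta_{i-1}$ and $\ell_z(u_k)\ge-g$, gives
$$h_i(u_j)\le\epsilon\quad(j\ge i),\qquad\qquad h_i(u_j)\le\eta_{i-1}(c_{i-2}+g)\quad(j\le i-2). \tag{7}$$

*The case $k=d+1$.* If $\theta$ is the point in (3), then $-\ell_z^\star\le\Delta(0,\theta)+\bar\ell_z(\theta)$. So all losses are bounded below by some $-B$, and $g\le B$. Play $\eta_j=\epsilon/(c_{j-1}+B)$. By (7), $h_i(u_j)\le\epsilon$ whenever $j\ne i-1$.

A Radon point $\bar u$ of $u_0,\dots,u_{d+1}$ then satisfies $h_i(\bar u)\le\epsilon$ for every $i$. It also lies in the convex hull of the points other than $u_k$, so $\bar u\in K$. Therefore $\inf_KL_Q\le L_Q(u_k)+(d+1)\epsilon$.

*The case $k=d+2$.* Now $g$ has no a priori bound, and we cancel it using $h_1$. Play $\eta_1=1/2$. With $a(z)$ as in (2) for the safe point $0$, set
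$$a=\max_{z\in S_1}a(z),\qquad b=\max_{z\in S_1}(1-\ell_z^\star),\qquad \eta_j=\frac{\epsilon}{3a(c_{j-1}+b)}\quad(j\ge2).$$
For $z\in S_1$, inequality (2) gives $\ell_z(u_k)\ge g/a-b$. As $Q(S_1)\ge1/2$,
$$h_1(u_j)\le c_j+b-\frac g{2a}\qquad(j<k). \tag{8}$$
For $3\le i\le d+2$, let $\lambda_i=2a\eta_{i-1}\le\epsilon$. Define
$$f_i=h_i+\lambda_ih_1\quad(i\ge3),\qquad f_2=h_2+\Big(1-\sum_{i\ge3}\lambda_i\Big)h_1 .$$
These functions are convex because $\sum\lambda_i\le d\epsilon<1$, and they sum to $L_Q-L_Q(u_k)$. If $j\ge i$, then $f_i(u_j)\le2\epsilon$ by (7). If $1\le j\le i-2$, then (7) and (8) give
$$f_i(u_j)\le\eta_{i-1}(c_{i-2}+g)+2a\eta_{i-1}(c_{i-2}+b)-\eta_{i-1}g\le\epsilon .$$
A Radon point of $u_1,\dots,u_{d+2}$ thus lies in $K$ and makes every $f_i$ at most $2\epsilon$. Hence $\inf_KL_Q\le L_Q(u_k)+2(d+1)\epsilon$.

In both cases, take the infimum over $u_k\in D$, apply Condition S, and rescale $\epsilon$. ∎

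### 3.5 Sufficiency in Theorems 1 and 2

Assume $\mathrm G_k$. By Lemma 4, we may use the normalization of Section 3.3. Define
$$K_m=(1-1/m)\{F\le m\},\qquad m=1,2,\dots$$
These sets are closed, tame and increasing, and they contain $0$. They lie in $\operatorname{relint}D$, where the losses are continuous. The next two lemmas are proved in the appendix.

**Lemma 5.** *Let $C\subset K_m$ be non-empty, closed and convex, and let $P\in\mathcal P_\ell$. There are affine functions $A_z$, with bounded measurable coefficients, such that $A_z\le\ell_z$ on $C$ for every $z$ and $\inf_C\mathbb E_P[A_Z]=\inf_CL_P$.*

**Lemma 6.** *Let nature supply non-empty finite lists of points, with $S_j$ the union of the first $j$ lists. For each $\epsilon>0$ there is a winning strategy whose moves are Borel functions of the preceding lists, with $\eta_j\in\{1/2,1/3,\dots\}$ and final move of the form $K_m$.*

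The following lemma connects the game to an arbitrary distribution.

**Lemma 7.** *Let $V:\mathcal Z\to\mathbb R^{d+1}$ be $P$-integrable, and suppose each $S_j$ is an $\eta_j$-net. Then some $Q\in\mathcal Q$ has $\mathbb E_QV=\mathbb E_PV$.*

*Proof.* Put $W=(1,V)$ and $\psi_0\equiv1$. We construct measurable $\psi_j:\mathcal Z\to[0,1]$ and nonnegative measures $\mu_j$ on $S_j$ such that
$$\mathbb E_P\psi_j\le\eta_j,\qquad \mathbb E_P[\psi_{j-1}W]=\int W\,d\mu_j+\mathbb E_P[\psi_jW]. \tag{9}$$
The possible right sides form the sum of a finitely generated cone and the set $\{\mathbb E_P[\psi W]:0\le\psi\le1,\ \mathbb E_P\psi\le\eta_j\}$. The latter is convex, and it is compact by weak-$*$ compactness. So the sum is closed and convex.

If (9) had no solution, some $v$ would strictly separate $\mathbb E_P[\psi_{j-1}W]$ from this sum. Then $\langle v,W\rangle\le0$ on $S_j$, and
$$\mathbb E_P[\psi_{j-1}\langle v,W\rangle]>\mathbb E_P[\psi\langle v,W\rangle]$$
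for every admissible $\psi$. By the net property, the indicator of $\{\langle v,W\rangle>0\}$ is admissible. It maximizes the right side over all $[0,1]$-valued functions, a contradiction.

The mean of an integrable random vector lies in the convex hull of its range. Hence some finitely supported nonnegative measure $\mu_k$ has $\int W\,d\mu_k=\mathbb E_P[\psi_{k-1}W]$. Let $Q=\mu_1+\dots+\mu_k$. Summing (9) shows that $Q$ is a probability measure with $\mathbb E_QV=\mathbb E_PV$. The first coordinate of (9) gives $Q(S_j^c)\le\sum_{i>j}\mu_i(\mathcal Z)=\mathbb E_P\psi_j\le\eta_j$. ∎

To *run a strategy at level $\delta$* means to answer each move $\eta_j$ with a batch of $n_d(\eta_j,\delta/k)$ fresh observations.

**Lemma 8.** *Let $C_1\subset C_2\subset\cdots$ be non-empty closed convex sets, each contained in some $K_m$. Let $C$ be $\operatorname{int}\Theta$ or one of the $K_m$. Run a Borel strategy at level $\delta$, and suppose a Borel index $\hat r$ always satisfies $\inf_{C_{\hat r}}L_Q\le\inf_CL_Q+\epsilon$ for all $Q\in\mathcal Q$. Then for every $P\in\mathcal P_\ell$,*
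$$\mathbb P_P\Big(\inf_{C_{\hat r}}L_P>\inf_CL_P+\epsilon\Big)\le\delta .$$

*Proof.* Call $r$ bad if $\inf_{C_r}L_P>\inf_CL_P+\epsilon$. The bad indices form an initial segment, possibly infinite. It therefore suffices to show $\mathbb P_P(\hat r\le r)\le\delta$ for each bad $r$.

Choose $\theta^*\in C$ with $\inf_{C_r}L_P>L_P(\theta^*)+\epsilon$. Apply Lemma 5 to $C_r$, and let $V(z)$ be the coefficient vector of the affine function $A_z-\ell_z(\theta^*)$. Apply the net theorem to each batch, conditionally on the earlier ones. With probability at least $1-\delta$, every $S_j$ is an $\eta_j$-net. On this event, Lemma 7 gives $Q\in\mathcal Q$ with
$$\inf_{C_r}L_Q-L_Q(\theta^*)\ge\inf_{\theta\in C_r}\mathbb E_Q[A_Z(\theta)-\ell_Z(\theta^*)]=\inf_{C_r}L_P-L_P(\theta^*)>\epsilon .$$
This forces $\hat r>r$. ∎

One last batch suffices to optimize over $K_m$, even when this set is unbounded.

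**Lemma 9.** *For each $m$ and $\epsilon>0$, some Borel estimator $\hat\theta\in K_m$ with fixed sample size has $\mathbb E_P[L_P(\hat\theta)]\le\inf_{K_m}L_P+\epsilon$ for all $P\in\mathcal P_\ell$.*

*Proof.* Let $B=B_m$ and $t\in\{1/2,1/3,\dots\}$. Run the one-round strategy $\eta_1=t$ at level $t$, and put $C_r=K_m\cap r\mathbb B$. Let $\hat r$ be the least positive integer such that
$$\inf_{C_{\hat r}}L_Q\le\inf_{K_m}L_Q+Bt\quad\text{for all }Q\text{ supported on }S_1.$$
It exists by Lemma 1. It is Borel because we may restrict to rational weights and countable dense sets of parameters.

If $Q(S_1^c)\le t$, then conditioning $Q$ on $S_1$ changes $L_Q$ by at most $2Bt$ on $K_m$. Lemma 8 thus applies with accuracy $5Bt$. Together with (6), it yields
$$\mathbb E_P\Big[\inf_{C_{\hat r}}L_P\Big]\le\inf_{K_m}L_P+7Bt.$$

By John's ellipsoid theorem [14], there are affine coordinates on the affine hull of $C_{\hat r}$ in which $\mathbb B\subset C_{\hat r}\subset d\,\mathbb B$. In these coordinates, scaling a point of $C_{\hat r}$ by $1-t$ raises each loss by at most $2Bt$. Since $(1-t)C_{\hat r}+t\mathbb B\subset C_{\hat r}$, the losses are $(2B/t)$-Lipschitz on $(1-t)C_{\hat r}$. That set has a $t^2$-cover with at most $(3d/t^2)^d$ points, and one of them has risk at most $\inf_{C_{\hat r}}L_P+4Bt$.

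Minimize the empirical risk over the cover using a fresh sample. By Hoeffding's inequality, a sample size depending only on $d$ and $t$ adds at most $Bt$ to the expected risk. This size does not depend on $\hat r$, so the two samples form a single batch. Take $12Bt\le\epsilon$. ∎

We now assemble the procedure, for $\delta<1$. Run the strategy of Lemma 6 at level $\delta$, which uses $k-1$ stages and produces $K_{\hat m}$. Lemma 8, with $C_r=K_r$ and $C=\operatorname{int}\Theta$, shows that $\inf_{K_{\hat m}}\mathcal E_P\le\epsilon$ with probability at least $1-\delta$. In stage $k$, apply Lemma 9 to $K_{\hat m}$ with accuracy $\epsilon\delta$. Markov's inequality and the inclusion $0\in K_{\hat m}$ give, respectively,
$$\mathbb P_P\big(\mathcal E_P(\hat\theta)>2\epsilon\big)\le2\delta,\qquad \mathbb E_P[\mathcal E_P(\hat\theta)]\le2\epsilon+\delta\,\mathcal E_P(0). \tag{10}$$
This completes the proof of Theorem 2. Proposition 2 now gives (b)⇒(c) and the last claim of Theorem 1, while (c)⇒(a) is immediate. ∎

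### 3.6 Proof of Theorem 3

In (i), convexity gives $\phi\ge\phi(0)>0$ on $(-\infty,0]$ and $\phi(s)\to\infty$ as $s\to-\infty$. Also
$$\Delta(\theta,\theta')\le\sup_z\bar\ell_z(\theta)\le\max_{|s|\le\|\theta\|}\phi(s).$$
Thus (3) holds and every point is safe. In (ii), we have $\Delta(\theta,\theta')\le|\theta_1-\theta_1'|+\|\theta\|_1$, and each loss grows at least linearly in $|\theta'_1|$. Again every point is safe. Theorem 1 gives both upper bounds.

In both problems $\Delta(\theta,0)$ is finite and tends to infinity with $\|\theta\|$, so tame sets are bounded. We show that nature wins the game with $k=d$ in (i) and $k=d+1$ in (ii).

Nature plays $S_j=\{z_1,\dots,z_j\}$, and chooses $z_k$ after the statistician names $K\subset R\,\mathbb B$. Define
$$q_j=2^{-j}\min_{i<j}\eta_i\quad(2\le j\le k),\qquad q_1=1-\sum_{j\ge2}q_j\ge\frac12 .$$
Then $Q=\sum_jq_j\mathbf 1_{z_j}$ belongs to $\mathcal Q$. For $j<k$, nature knows $q_{j+1}$ when it chooses $z_j$.

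*Part (i).* Choose $c>0$ such that $\phi(s/2)>\phi(0)/2$ for $s<c$. For $2\le j\le d$, choose $b_j\ge0$, depending only on $q_j$, such that $q_j\phi(s/2)>\phi(0)/4$ for $s<-b_j$. Put $b_{d+1}=R$. With $e_0=0$ and $e_1,\dots,e_d$ the standard basis, nature plays
$$z_j=(x_j,1),\qquad x_j=\tfrac12(t_je_j-e_{j-1}),\qquad t_j=\frac c{c+b_{j+1}} .$$
The $x_j$ are linearly independent, so $L_Q^\star=0$. If $L_Q(\theta)\le\phi(0)/4$, then $t_1\theta_1\ge c$, and $t_j\theta_j\ge\theta_{j-1}-b_j$ for $j\ge2$. Induction gives $\theta_j\ge c+b_{j+1}$, so $\theta_d>R$. Hence $\inf_K\mathcal E_Q\ge\phi(0)/4$, and $\mathrm G_d$ fails.

*Part (ii).* Set $r_j=1+1/q_{j+2}$ for $j<d$, and $r_d=R+1$. Nature knows $r_j$ when it chooses $z_{j+1}$. With $Y=r_1+2/q_2$, it plays the losses
$$\ell_{z_1}=\frac{q_2}2|\theta_1|,\qquad\ell_{z_2}=|\theta_1-Y|,\qquad\ell_{z_{j+1}}=|\theta_1-Y|+|\theta_{j-1}-\theta_j/r_j|\quad(2\le j\le d).$$
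Comparison with the point at which all these losses except the first vanish gives
$$\mathcal E_Q(\theta)\ge\frac{q_2}2|\theta_1-Y|+\sum_{j=2}^dq_{j+1}|\theta_{j-1}-\theta_j/r_j| .$$
If $\mathcal E_Q(\theta)\le1$, then $\theta_1\ge r_1$, and inductively $\theta_j/r_j\ge r_{j-1}-1/q_{j+1}=1$. Thus $\theta_d>R$. Hence $\inf_K\mathcal E_Q\ge1$, and $\mathrm G_{d+1}$ fails.

Theorem 2 gives both lower bounds. ∎

### 3.7 Proof of Theorem 4

Changing the safe point changes $\Delta(\theta,\cdot)$ by a bounded amount, so (4) does not depend on that choice.

*Necessity.* Condition S follows from Markov's inequality and Theorem 1. Take a procedure with expected excess risk at most $1$. On the sequence $z,z,\dots$, it stops at some time $n$ and returns some $\theta_z$.

For $0<t\le1/2$ and any $z'$, this prefix has probability at least $t^n$ under $Q=t\mathbf 1_z+(1-t)\mathbf 1_{z'}$. Hence $\mathcal E_Q(\theta_z)\le t^{-n}$. It follows that $\theta_z\in\Theta_{\rm f}$ and
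$$\Delta(\theta_z,\theta')\le2t^{-n}+2t\,\bar\ell_z(\theta').$$
Choose $t=\frac12(1+\bar\ell_z(\theta'))^{-1/(n+1)}$. The right side is then at most $(2^{n+1}+1)(1+\bar\ell_z(\theta'))^{n/(n+1)}$. Since $\Delta(\theta,\theta_z)<\infty$ for safe $\theta$, the triangle inequality gives (4) with $p=1+1/n$.

*Sufficiency.* Normalize as in Section 3.3, and let $\epsilon<1$. We construct a preliminary stopping rule that returns a countably valued $\hat\delta\in(0,1)$ with $\mathbb E_P[\hat\delta]\,\mathcal E_P(0)\le\epsilon$. Running the procedure in (10) on fresh data, with $\delta=\hat\delta$, then gives expected excess risk at most $3\epsilon$. The role of polynomial bounds here recalls the Bernoulli factory theorem of Keane and O'Brien [11].

Write $g(\theta)=[\Delta(0,\theta)]_+$, and define
$$\mathcal Z_i=\{z: g(\theta)^{1+1/i}\le i\,(i+\ell_z(\theta))\text{ for all }\theta\in\operatorname{int}\Theta\},\qquad i=1,2,\dots$$
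These sets cover $\mathcal Z$ by (4). They are Borel: on the interior, $g$ is lower semicontinuous and $\ell_z$ is continuous, so a countable dense set of $\theta$ suffices.

If $t=P(\mathcal Z_i)>0$, then for interior $\theta$,
$$-L_P(\theta)\le i+g(\theta)-\frac ti\,g(\theta)^{1+1/i}\le i+(i/t)^i .$$
Thus $\mathcal E_P(0)<\infty$, and $P(\mathcal Z_i)^i\,\mathcal E_P(0)\le2i^i$ for every $i$.

Fix a sequence $i_1,i_2,\dots$ in which each positive integer occurs infinitely often. In trial $r$, draw $i_r$ fresh observations. Stop at the first trial in which they all lie in $\mathcal Z_{i_r}$, and return $\hat\delta=\epsilon\,2^{-r}/(2i_r^{i_r})$. Some $\mathcal Z_i$ has positive probability, so the rule stops almost surely. Moreover,
$$\mathbb E_P[\hat\delta]\,\mathcal E_P(0)\le\sum_{r\ge1}\epsilon\,2^{-r}\,\frac{P(\mathcal Z_{i_r})^{i_r}\,\mathcal E_P(0)}{2i_r^{i_r}}\le\epsilon .$$

Finally, under (3) the normalized losses are uniformly bounded below, as in Section 3.4. So $\sup_P\mathcal E_P(0)<\infty$, and (10) shows that $\kappa$ stages suffice in expectation. By Markov's inequality, fewer do not. ∎

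### 3.8 Proof of Proposition 1

We have $\Delta(0,\theta)\le4|\theta|$ and $\Delta(\theta,0)<\infty$, while $\bar\ell_z$ grows like $|\theta|^{1+1/z}$. Every point is therefore safe, and (4) holds with $p=1+1/z$. Theorem 4 gives the first claim.

Now take a $k$-stage procedure. When it requests $n_j$ observations in stage $j$, supply $n_j$ copies of $z_j=2k(n_j+1)$. It stops after $n=\sum_jn_j$ observations and returns some fixed $\theta$.

For $R\ge1$, let $Q$ put mass $R^{-1/z_j}/k$ on each $z_j$, adding masses at repeated points. Put the remaining mass on a point $z'$ with $R^{1/z'}\le2$. Then $L_Q(R)\le R+2R-4R=-R$, so $\mathcal E_Q(\theta)\ge R-4|\theta|$.

Since $\sum_jn_j/z_j\le1/2$, the supplied sequence has $Q$-probability at least $k^{-n}R^{-1/2}$. The expected excess risk is thus at least $k^{-n}R^{-1/2}(R-4|\theta|)$, which tends to infinity with $R$. ∎

## 4 Discussion

The problems that are solvable at a fixed sample size form the first of exactly $d+2$ levels of solvability in probability. Quantiles lie on the second level and unconstrained logistic regression on level $d+1$. In expectation, the usual margin losses keep their level, but some convex problems need fully sequential sampling.

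These results count batches and do not control their sizes. Some cost is unavoidable. Suppose a $k$-stage procedure for logistic regression has an unbounded sample size, as it must at small enough $\epsilon$ and $\delta$. Its first unbounded $N_j$ is determined by a prefix of some fixed length $n$. Choose prefixes on which $N_j\ge r(2^rn)^n$ for $r=1,2,\dots$, and mix their empirical distributions with weights $2^{-r}$. The resulting law has $\mathbb E_PN=\infty$.

It would be useful to understand how the number of stages trades off against the quantiles of $N$. A second question is to compute $\kappa$ for regression directly from the geometry of the covariate space. Theorem 2 reduces it to a deterministic problem.

## A Technical proofs

### A.1 Proof of Lemma 5

Work in the linear span of $D$. We first bound the tangents to the losses on $K_m$.

Let $\theta=(1-1/m)\theta'$ with $F(\theta')\le m$, and let $A$ be an affine minorant of $\ell_z$ that is exact at $\theta$. Then
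$$0\ge A(0)=mA(\theta)-(m-1)A(\theta')\ge-mB_m-m^2 .$$
Also $A\le F\le1$ on a fixed ball about $0$. Hence the coefficient vector of $A$ has norm at most some $M$ independent of $z$ and $\theta$.

Consider all measurable families $(A_z)$ with coefficient norm at most $M$ and with $A_z\le\ell_z$ on $C$, for $P$-almost every $z$. They form a bounded, closed, convex subset of $L^2(P)$, which is weakly compact. Their means thus form a compact convex set $\mathcal M$ of affine functions.

For fixed $\theta\in C$, the tangent given by the least-norm subgradient is measurable in $z$. Therefore $\max_{A\in\mathcal M}A(\theta)=L_P(\theta)$. The minimax theorem for closed convex sets, one of which is bounded [17, Cor. 37.3.2], gives
$$\sup_{A\in\mathcal M}\inf_CA=\inf_CL_P.$$
The supremum is attained by upper semicontinuity. Take a family whose mean attains it, and set $A_z\equiv-B_m$ on the exceptional null set. ∎

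### A.2 Proof of Lemma 6

Start with a winning strategy at accuracy $\epsilon/2$. By Lemma 4, its final move $K$ is a tame subset of $D$, so $F\le c$ on $K$ for some $c\ge1$. For $m\ge c$ and $\theta\in K$, the point $(1-1/m)\theta$ lies in $K_m$, and
$$\ell_z\big((1-1/m)\theta\big)\le(1-1/m)\ell_z(\theta)\le\ell_z(\theta)+B_c/m .$$
So some $K_m$ wins at accuracy $\epsilon$. Decreasing an $\eta_j$ only shrinks $\mathcal Q$. The statistician can therefore win using only the countably many moves in the statement.

Represent each $Q$ by a finite list of atoms and weights. The inequality $\inf_{K_m}L_Q\le L_Q^\star+\epsilon$ is Borel in $Q$, because both infima may be taken over countable sets. The set of won terminal positions is therefore coanalytic. Coanalytic sets are closed under countable unions and under universal quantification over standard Borel spaces. By backward induction, the winning positions at every step form a coanalytic set.

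Novikov's separation theorem [12, Thm. 28.5] states that if countably many coanalytic sets cover a standard Borel space, then they have Borel subsets that partition it. Suppose the earlier moves are Borel and preserve a winning position. For each possible next move, consider the histories at which that move is winning. These coanalytic sets cover all histories, so the theorem selects a winning move in a Borel way. Proceed by forward induction. ∎

### A.3 Condition S under achievability

If $\operatorname{int}\Theta\subset D$, then Condition S holds. Conversely, suppose Condition S holds but $\operatorname{int}\Theta\not\subset D$. Since $D$ is convex, $\operatorname{cl}D\ne\Theta$. There are then a unit vector $v$ and numbers $t$ and $s>0$ such that $\langle v,\cdot\rangle\le t-2s$ on $D$, while the half-space $\{\langle v,\cdot\rangle\le t\}$ does not contain $\Theta$.

The achievability assumption of [1] places a directable set outside this half-space. By the definition of directability, there are $Q$, $\beta>0$ and $\theta_1\in\Theta$ such that $\langle v,\theta_1\rangle\ge t-s$ and
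$$L_Q(\theta)\ge L_Q(\theta_1)-\beta\langle v,\theta-\theta_1\rangle\quad\text{for all }\theta\in\Theta .$$
Then $\inf_DL_Q\ge L_Q(\theta_1)+\beta s>L_Q^\star$, which contradicts Condition S. ∎
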